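\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Sharp Radius-Ratio Threshold for Gradient Tracking\\ with Self-Centered Projection}
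\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient tracking in which each agent projects incoming decision and tracker messages onto balls around its own values, as in the Byzantine-resilient method GT-PD of Dezhboro et al. The existing guarantees take the radius so large that honest messages are not clipped. We ask what happens when they are. Give the two channels radii $\tau_x$ and $\tau_y$, and let the local costs be $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$ and a strongly convex average. We show that worst-case global convergence is decided by the \emph{ratio} of the radii, with sharp threshold
\[
\tau_y/\tau_x=\tfrac14\big(\sqrt L-\sqrt\mu\big)^2 .
\]
Above the threshold, the method converges from every initial point on every fixed connected network, however small the radii are, under an explicit step-size condition. With bounded gradient noise, it reaches the steady-state error $\mathcal O(\alpha\sigma^2/n+\alpha^2)$ with radii that do not depend on the horizon. Below the threshold, there is a network on which, for every small step size $\alpha$, some strongly convex quadratic costs keep all neighbors far apart forever. This happens with no adversary, no noise, and a common initial point. In particular, a single radius for both channels is safe if $\sqrt L-\sqrt\mu<2$ and unsafe if $\sqrt L-\sqrt\mu>2$.
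\end{abstract}

\section{Introduction}\label{sec:intro}

Decentralized learning systems must often run without trusting every participant. We consider $n$ agents that minimize $f=\frac1n\sum_i f_i$ by exchanging messages along the edges of a graph. Gradient tracking \cite{nedic,quli,pu} solves this problem with a constant step size by mixing two vectors per agent, a decision variable and an estimate of the average gradient. A simple protection against Byzantine neighbors is \emph{self-centered projection} \cite{he}: each received vector is clipped to a ball around the receiver's own vector. Since the receiver cannot tell who is honest, the rule applies to everyone. Our goal is to determine when this protection is harmless to the honest agents themselves.

Dezhboro, Maleki, Adibi, Amini, and Ramirez-Marquez \cite{gtpd} recently applied the projection to both channels of gradient tracking, in a method called GT-PD. They observed that clipping corrections on honest edges cancel in the network average. Their disagreement bounds, however, hold only while no honest message is clipped. Even when all adversaries are isolated, their radius must therefore exceed the initial spread of the gradients and grow as $\sqrt K$ with the horizon $K$. The perturbation that an adversary can inject grows in proportion to this radius.

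It is tempting to regard the restriction as an artifact of the proof. Clipped mixing is still symmetric and doubly stochastic, so one might expect a small radius only to delay convergence. We show that this is false in general. The two channels are clipped on different edges and by different amounts, and their interaction can feed disagreement indefinitely. Whether it can do so is governed by the ratio $\rho=\tau_y/\tau_x$ of the tracker radius to the decision radius. The critical value is
\begin{equation}\label{eq:threshold}
\rho_\star\triangleq\tfrac14\big(\sqrt L-\sqrt\mu\big)^2 ,
\end{equation}
which involves neither the graph nor the dimension.

We make the following contributions.
\begin{enumerate}[label=(\roman*)]
\item We bound the effect of clipped decision mixing on the trackers by the dissipation of clipped tracker mixing, with leading constant $1/\rho$ on every graph (Lemma~\ref{lem:cross}).
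\item For $\rho>\rho_\star$, we prove global convergence for radii of any size. Clipping occurs in an explicitly bounded number of iterations, and the rate is eventually linear (Theorem~\ref{thm:above}).
\item In the same regime, with bounded noise, we obtain a steady-state error of the same order in $\alpha$ as in \cite{gtpd}, with no non-clipping event and no horizon (Theorem~\ref{thm:noise}).
\item For every $\rho<\rho_\star$, we construct non-convergent trajectories from the standard initialization (Theorem~\ref{thm:below}). We also show that three agents in the plane can diverge to infinity (Proposition~\ref{prop:three}).
\end{enumerate}

\medskip\noindent\textbf{Related work.}
The closest work is \cite{gtpd}, from which we take the algorithm and the preservation of averages. He et al.\ \cite{he} and Gaucher et al.\ \cite{dual,breakdown} analyze clipped gossip with active honest clipping. They clip a single exchanged variable, so the interaction studied here does not arise. The same is true of the sign-based method of Zhang et al.\ \cite{sign}. Doostmohammadian et al.\ \cite{doost} study continuous-time gradient tracking over nonlinear links, assuming a strictly positive lower sector bound. A saturation satisfies such a bound only on a bounded set. The quantized method of Xiong et al.\ \cite{xiong} is designed so that its quantizers never saturate. Other recent methods clip the gradient or the descent direction and keep the mixing linear \cite{bo,mei,armacki}. We know of no earlier global convergence result for gradient tracking with arbitrary fixed projection radii in both channels, and of no earlier threshold on their ratio.

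Several of our tools have classical origins. The Lyapunov function contains the potential of the nonlinearity, as in the Lur'e--Popov method \cite{khalil}. Relative saturation levels also matter in Teel's nested saturation controllers \cite{teel}. Lemma~\ref{lem:cross} adapts the power-map argument for Poincar\'e inequalities used by Matou\v sek \cite{matousek}. Goujaud et al.\ \cite{goujaud} used planar rotations as counterexamples for the heavy-ball method. Lemma~\ref{lem:start} is a Lyapunov--Perron argument.

\section{Problem Setting and Two-Radius GT-PD}\label{sec:setting}

We work in the zero-penalty isolation regime of \cite{gtpd}, in which all Byzantine edges are dropped and all honest edges are retained. This includes the case of no adversary. From now on, ``agent'' means honest agent.

\subsection{Network and Agents}

There are $n\ge2$ agents with costs $f_i:\R^d\to\R$.

\begin{assumption}[Costs]\label{as:cost}
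Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The average $f=\frac1n\sum_if_i$ is $\mu_f$-strongly convex with $\mu_f>0$. Its minimizer is $x^*$.
\end{assumption}

For a stacked vector $x=(x_1,\dots,x_n)$, let $F(x)=\sum_if_i(x_i)$, $\bar x=\frac1n\sum_ix_i$, and $x_\perp=(x_i-\bar x)_i$. All vector norms are Euclidean.

\begin{definition}[Mixing matrix]
A mixing matrix $W$ is symmetric and doubly stochastic, with positive diagonal and connected support graph. For an edge $e=\{i,j\}$ with a fixed orientation, write $W_e=W_{ij}$ and $x_e=x_i-x_j$. Set
\[
\lambda=1-\lambda_2(W),\qquad \Lambda=1-\lambda_n(W),\qquad
h=\min_{0<|A|<n}\frac{n\sum_{i\in A,\,j\notin A}W_{ij}}{|A|\,(n-|A|)} .
\]
\end{definition}

The ratios defining $h$ are Rayleigh quotients of $I-W$ at centered indicator vectors. Hence $0<\lambda\le h\le\Lambda<2$.

\subsection{Self-Centered Projection and the Algorithm}

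Let $\clip_\tau$ be the projection onto the ball of radius $\tau$ about the origin. Agent $i$ replaces a message $x_j$ by $x_i+\clip_\tau(x_j-x_i)$. Mixing the projected messages gives $x-\cL_\tau(x)$, where
\[
[\cL_\tau(x)]_i\triangleq\sum_jW_{ij}\clip_\tau(x_i-x_j).
\]
With step size $\alpha>0$ and radii $\tau_x,\tau_y>0$, the algorithm is
\begin{equation}\label{eq:alg}
x^{k+1}=x^k-\cL_{\tau_x}(x^k)-\alpha y^k,\qquad
y^{k+1}=y^k-\cL_{\tau_y}(y^k)+g^{k+1}-g^k,\qquad y^0=g^0 .
\end{equation}
Except in Section~\ref{sec:noise}, the gradients are exact: $g^k=\nabla F(x^k)$. We write $\rho=\tau_y/\tau_x$. The method of \cite{gtpd} has $\rho=1$. As noted there, the blocks of $\cL_\tau(x)$ sum to zero, so
\begin{equation}\label{eq:avg}
\bar x^{k+1}=\bar x^k-\alpha\bar y^k,\qquad \bar y^k=\bar g^k .
\end{equation}

\section{Properties of the Clipped Mixing Operator}\label{sec:operator}

Let $\varphi_\tau(z)=\int_0^{\|z\|}\min\{s,\tau\}\,ds$ be the Huber function, and let $\Phi_\tau(x)=\sum_eW_e\varphi_\tau(x_e)$.

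\begin{lemma}[Potential and coercivity]\label{lem:basic}
For all $\tau>0$ and all $x,x'$:
\begin{enumerate}[label=(\alph*)]
\item $\cL_\tau=\nabla\Phi_\tau$, the function $\Phi_\tau$ is convex and $\Lambda$-smooth, and $\frac12\ip{\cL_\tau(x)}{x}\le\Phi_\tau(x)\le\|x_\perp\|^2$.
\item $\|\cL_\tau(x)-\cL_\tau(x')\|^2\le\Lambda\sum_eW_e\|\clip_\tau(x_e)-\clip_\tau(x'_e)\|^2$.
\item $\|\cL_\tau(x)\|\,\|x_\perp\|\ge\ip{\cL_\tau(x)}{x}\ge\lambda\|x_\perp\|\min\{\|x_\perp\|,\tau/\sqrt2\}$. No edge is clipped if $\|x_\perp\|\le\tau/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $z$,
\begin{equation}\label{eq:parts}
\ip{\cL_\tau(x)}{z}=\sum_eW_e\ip{\clip_\tau(x_e)}{z_e},\qquad
\lambda\|z_\perp\|^2\le\sum_eW_e\|z_e\|^2\le\Lambda\|z_\perp\|^2 .
\end{equation}
Cauchy--Schwarz gives (b). Part (a) follows because $\varphi_\tau$ is convex, its gradient $\clip_\tau$ is $1$-Lipschitz, and $\frac12\ip{\clip_\tau(z)}{z}\le\varphi_\tau(z)\le\frac12\|z\|^2$. For (c), we have $\|x_e\|\le\sqrt2\|x_\perp\|$, so clipping multiplies each $x_e$ by a factor of at least $\min\{1,\tau/(\sqrt2\|x_\perp\|)\}$.
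\end{proof}

We split the dissipation of the tracker channel into a quadratic part and a saturated part:
\begin{equation}\label{eq:EDS}
E=\sum_eW_e\min\{\|y_e\|,\tau_y\}^2,\quad
S=\tau_y\sum_eW_e(\|y_e\|-\tau_y)_+,\quad
D=E+S=\ip{\cL_{\tau_y}(y)}{y}.
\end{equation}
The next lemma is the reason the threshold does not depend on the network. The graph enters only its last term, which a small step size will absorb.

\begin{lemma}[Cross-channel inequality]\label{lem:cross}
For all $x,y$ and $\epsilon\in(0,1]$, the vector $p=\cL_{\tau_x}(x)$ satisfies
\[
|\ip{p}{y}|\le\frac{S+\epsilon D}{\rho}+\frac{12}{\epsilon h}\|p\|\sqrt D .
\]
\end{lemma}

\begin{proof}
By the definition of $h$, the inequality $\sum_eW_e\|z_e\|\ge\frac hn\sum_{i<j}\|z_i-z_j\|$ holds when all $z_i\in\{0,1\}$. It extends to real $z_i$ by integrating over level sets, and to $z_i\in\R^d$ by averaging over one-dimensional projections. Therefore
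\begin{equation}\label{eq:poincare}
\sum_eW_e\|z_e\|\ge\frac h2\sum_i\|z_i\|\qquad\text{whenever }\sum_iz_i=0 .
\end{equation}
Put $R=16\tau_y/(\epsilon^2h)$. Let $y^\circ\in\R^d$ minimize the coercive $C^1$ function $z\mapsto\sum_i\int_0^{\|y_i-z\|}\min\{s,R\}^2ds$. Decompose
\[
y_i=y^\circ+u_i+r_i,\qquad u_i=\clip_R(y_i-y^\circ).
\]
Optimality of $y^\circ$ gives $\sum_i\|u_i\|u_i=0$. Both $\clip_R$ and $\mathrm{id}-\clip_R$ are nonexpansive, so $\|u_e\|,\|r_e\|\le\|y_e\|$. For $e=\{i,j\}$, set $s_e=\|u_i\|+\|u_j\|$. Then $s_e\le2R$ and $\sum_eW_es_e^2\le2\|u\|^2$.

\emph{The bounded part.} Apply \eqref{eq:poincare} to $z_i=\|u_i\|u_i$, for which $\|z_e\|\le s_e\|y_e\|$. Writing $\|y_e\|=\min\{\|y_e\|,\tau_y\}+(\|y_e\|-\tau_y)_+$, we get
\[
\frac h2\|u\|^2\le\sqrt{2E}\,\|u\|+\frac{2RS}{\tau_y}\le\frac h4\|u\|^2+\frac{2E}h+\frac{32S}{\epsilon^2h}.
\]
Thus $\|u\|^2\le128D/(\epsilon h)^2$.

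\emph{The remainder.} If $r_e\ne0$, then $\|u_i\|=R$ at some endpoint of $e$, so $s_e\ge R$. Hence, on every edge, $\|r_e\|\le(\|y_e\|-\tau_y)_++\min\{\|y_e\|,\tau_y\}s_e/R$. Summing,
\[
\sum_eW_e\|r_e\|\le\frac S{\tau_y}+\frac{\sqrt{2E}\,\|u\|}R\le\frac{S+\epsilon D}{\tau_y}.
\]
Finally, $\sum_ip_i=0$ and \eqref{eq:parts} give $|\ip py|\le\|p\|\|u\|+\tau_x\sum_eW_e\|r_e\|$.
\end{proof}

\section{Convergence above the Threshold (\texorpdfstring{$\rho>\rho_\star$}{rho > rho*})}\label{sec:above}

Throughout this section, Assumption~\ref{as:cost} holds and $\rho>\rho_\star$. Define
\[
\hat\rho=\min\{\rho,L\},\qquad \theta=\min\Big\{2-\Lambda,\ 1-\frac{\rho_\star}{\hat\rho}\Big\},\qquad t=\Big(1-\frac\theta4\Big)\hat\rho,\qquad c=t+\sqrt{L\mu}.
\]
Then $0<\theta\le1$, $\frac34\hat\rho\le t\le L$, and $c\le2L$. We impose the step-size condition
\begin{equation}\label{eq:step}
\alpha\le\frac{\theta^4h^2\hat\rho}{2\cdot10^6\,L^2}
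\end{equation}
and use the Lyapunov function
\begin{equation}\label{eq:V}
V(x,y)=\frac\alpha2\|y\|^2+c\,\Phi_{\tau_x}(x)+\frac{4c}\theta\big\|\cL_{\tau_x}(x)+\alpha y\big\|^2 .
\end{equation}

\subsection{One-Step Bounds}

Fix an arbitrary pair $(x,y)$. We describe one exact-gradient step from it by
\[
\begin{gathered}
p=\cL_{\tau_x}(x),\qquad q=\cL_{\tau_y}(y),\qquad v=-p-\alpha y,\qquad x^+=x+v,\\
\Delta=\nabla F(x^+)-\nabla F(x),\qquad y^+=y-q+\Delta,\qquad p^+=\cL_{\tau_x}(x^+).
\end{gathered}
\]
Let $G=\ip\Delta v$ and $J=\ip{p^+-p}v$. Co-coercivity \cite[Thm.~2.1.5]{nesterov} and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:coco}
\|\Delta\|^2\le LG,\qquad\|p^+-p\|^2\le\Lambda J,\qquad\|q\|^2\le\Lambda E .
\end{equation}

\begin{lemma}[Curvature bound]\label{lem:curv}
We have $\alpha\ip y\Delta+c\ip pv\le-\frac\theta4\big(G+t\|p\|^2\big)+\alpha t|\ip py|$.
\end{lemma}

\begin{proof}
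Smoothness and strong convexity give $\|\Delta\|^2+L\mu\|v\|^2\le(L+\mu)G$ \cite[Thm.~2.1.12]{nesterov}. Subtracting $2\sqrt{L\mu}\,G$ from both sides produces the threshold:
\[
\|\Delta-\sqrt{L\mu}\,v\|^2\le4\rho_\star G .
\]
Since $\alpha y=-v-p$,
\[
\alpha\ip y\Delta+c\ip pv=-G-t\|p\|^2-\ip p{\Delta-\sqrt{L\mu}\,v}-\alpha t\ip py .
\]
The third term is at most $2\sqrt{\rho_\star G}\|p\|\le\sqrt{\rho_\star/t}\,(G+t\|p\|^2)$. To finish, use $\rho_\star/t\le(1-\theta)/(1-\theta/4)\le(1-\theta/4)^2$.
\end{proof}

\begin{lemma}[Descent with active clipping]\label{lem:descent}
Under \eqref{eq:step}, every pair $(x,y)$ satisfies
\[
V(x^+,y^+)\le V(x,y)-\cD,\qquad
\cD\triangleq\frac\theta8\big(G+t\|p\|^2\big)+\frac{\alpha\theta}{16}D+cJ .
\]
\end{lemma}

\begin{proof}
We treat the three terms of \eqref{eq:V} in turn. We use \eqref{eq:coco}, Young's inequality in the form $\|a+b\|^2\le(1+\frac\theta4)\|a\|^2+\frac5\theta\|b\|^2$, and $(1+\frac\theta4)\Lambda\le2-\frac\theta2$. First,
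\begin{align}
\frac\alpha2\big(\|y^+\|^2-\|y\|^2\big)&=\alpha\ip y\Delta-\alpha D+\frac\alpha2\|q-\Delta\|^2\notag\\
&\le\alpha\ip y\Delta-\alpha S-\frac{\alpha\theta}4E+\frac{5\alpha L}{2\theta}G.\label{eq:d1}
\end{align}
Second, by convexity,
\begin{equation}\label{eq:d2}
\Phi_{\tau_x}(x^+)-\Phi_{\tau_x}(x)\le\ip{p^+}v=\ip pv+J .
\end{equation}
Third, let $v^+=-p^+-\alpha y^+=v-(p^+-p)-\alpha(\Delta-q)$. We have $\ip vq=-\ip pq-\alpha D\le\|p\|\sqrt{2D}$ and $\|\Delta-q\|^2\le2LG+4D$. Hence
\begin{align}
\|v^+\|^2-\|v\|^2&=-2J-2\alpha G+2\alpha\ip vq+\|(p^+-p)+\alpha(\Delta-q)\|^2\notag\\
&\le-\frac\theta2J+3\alpha\|p\|\sqrt D+\frac{10\alpha^2}\theta(LG+2D).\label{eq:d3}
\end{align}
Lemma~\ref{lem:cross} with $\epsilon=\theta/8$ gives
\[
t|\ip py|\le\Big(1-\frac\theta4\Big)S+\frac\theta8D+\frac{96L}{\theta h}\|p\|\sqrt D .
\]
Add \eqref{eq:d1}, \eqref{eq:d2}, and \eqref{eq:d3} with weights $1$, $c$, and $4c/\theta$. Applying Lemma~\ref{lem:curv}, the last display, $c\le2L$, and $h\le2$, we obtain
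\begin{align*}
V(x^+,y^+)-V(x,y)\le{}&-\frac\theta4\big(G+t\|p\|^2\big)-\frac{\alpha\theta}8D-cJ+\frac{144\alpha L}{\theta h}\|p\|\sqrt D\\
&+\Big(\frac{5\alpha L}{2\theta}+\frac{80\alpha^2L^2}{\theta^2}\Big)G+\frac{160\alpha^2L}{\theta^2}D .
\end{align*}
By Young's inequality, \eqref{eq:step}, and $t\ge\frac34\hat\rho$,
\[
\frac{144\alpha L}{\theta h}\|p\|\sqrt D\le\frac{\theta t}8\|p\|^2+\frac{2\cdot144^2\alpha^2L^2}{\theta^3h^2t}D\le\frac{\theta t}8\|p\|^2+\frac{\alpha\theta}{32}D .
\]
Condition \eqref{eq:step} also implies $\alpha L\le2\cdot10^{-6}\theta^4$, so the last two terms sum to at most $\frac\theta8G+\frac{\alpha\theta}{32}D$.
\end{proof}

The dissipation $\cD$ controls the disagreement through Lemma~\ref{lem:basic}(c). The next lemma shows that it also controls the average tracker, even when $\mu=0$.

\begin{lemma}[Average tracker]\label{lem:mean}
We have $\alpha\mu_f\|\bar y\|\le\sqrt{LG}+2L\|x_\perp\|+\alpha L\|y_\perp\|$.
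\end{lemma}

\begin{proof}
By smoothness,
\begin{equation}\label{eq:resid}
\Big\|\nabla f(\bar x)-\frac1n\sum_i\nabla f_i(x_i)\Big\|\le L\|x_\perp\| .
\end{equation}
Since $\bar x^+=\bar x-\alpha\bar y$, strong convexity of $f$ gives
\[
\alpha\mu_f\|\bar y\|\le\|\nabla f(\bar x^+)-\nabla f(\bar x)\|\le\|\Delta\|+L\|x_\perp\|+L\|x^+_\perp\| .
\]
Moreover, $\|p\|^2\le2\ip px$ by Lemma~\ref{lem:basic}(b). Thus $\|x_\perp-p\|\le\|x_\perp\|$ and $\|x^+_\perp\|\le\|x_\perp\|+\alpha\|y_\perp\|$.
\end{proof}

\subsection{Main Result: Global Convergence for Radii of Any Size}

\begin{theorem}[Convergence above the threshold]\label{thm:above}
Suppose Assumption~\ref{as:cost} holds, $\tau_y/\tau_x>\rho_\star$, and $\alpha$ satisfies \eqref{eq:step}. Let $V^k=V(x^k,y^k)$ and
\[
\cD_0=\frac\theta{32}\min\big\{2t\lambda^2\tau_x^2,\ \alpha\lambda\tau_y^2\big\}.
\]
There is $\gamma\in(0,1)$, independent of $x^0$, such that for every $x^0$:
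\begin{enumerate}[label=(\alph*)]
\item messages are clipped in at most $V^0/\cD_0$ iterations;
\item $V^{k+1}\le V^k-\min\{\cD_0,\gamma V^k\}$ for all $k$;
\item $\sum_i\|x_i^k-x^*\|^2+\|y^k\|^2=\mathcal O((1-\gamma)^k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\|x_\perp\|>\tau_x/\sqrt2$ or $\|y_\perp\|>\tau_y/\sqrt2$, Lemma~\ref{lem:basic}(c) gives $\|p\|^2\ge\lambda^2\tau_x^2/2$ or $D\ge\lambda\tau_y^2/2$. In both cases $\cD\ge\cD_0$. Every iteration with clipping is of this kind, so (a) follows from Lemma~\ref{lem:descent} and $V\ge0$.

In all other iterations, $\|x_\perp\|\le\|p\|/\lambda$ and $\|y_\perp\|^2\le D/\lambda$. Together with Lemma~\ref{lem:mean}, this bounds $\|x_\perp\|^2+\|y\|^2$ by a constant multiple of $\cD$. Lemma~\ref{lem:basic}(a) bounds $V$ by a constant multiple of $\|x_\perp\|^2+\|y\|^2$. Hence $\cD\ge\gamma V$ for a suitable $\gamma$, which proves (b).

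By (b), $V^k$ contracts by the factor $1-\gamma$ after finitely many steps. By Lemma~\ref{lem:basic}(a,c), $\|y^k\|^2$ and $\|x^k_\perp\|^2$ are $\mathcal O((1-\gamma)^k)$. Finally, \eqref{eq:avg} and \eqref{eq:resid} give $\mu_f\|\bar x^k-x^*\|\le\|\bar y^k\|+L\|x^k_\perp\|$.
\end{proof}

\begin{remark}[The step size]
Condition \eqref{eq:step} does not involve the initial point, the heterogeneity of the gradients, or the common scale of the radii. If $\rho\ge L$ and $W\succeq0$, then $\theta\ge3/4$, and the bound is of order $h^2/L\ge\lambda^2/L$. Up to the absolute constant, which we have not optimized, this is at least the step size allowed in \cite{gtpd} for the unclipped dynamics.
\end{remark}

\subsection{Stochastic Gradients over an Infinite Horizon}\label{sec:noise}

\begin{assumption}[Bounded stochastic oracle]\label{as:noise}
The point $x^0$ is deterministic, and $g^k=\nabla F(x^k)+\varepsilon^k$ with $\|\varepsilon_i^k\|\le\sigma_{\max}$. Given the past, the $\varepsilon_i^k$ are independent across agents, have mean zero, and have second moments at most $\sigma^2$.
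\end{assumption}

No relation between $\sigma_{\max}$ and $\tau_y$ is assumed, so tracker messages may be clipped at every iteration.

\begin{theorem}[Steady state with fixed radii]\label{thm:noise}
Suppose Assumptions~\ref{as:cost} and~\ref{as:noise} hold and $\tau_y/\tau_x>\rho_\star$. There are $\alpha_1,C>0$, depending only on $W,L,\mu,\mu_f,\tau_x,\tau_y,\sigma_{\max}$, with the following property. For all $\alpha\le\alpha_1$ and all $x^0$, no decision message is clipped after some deterministic time, and
\[
\limsup_{k\to\infty}\ \frac1n\sum_i\E\|x_i^k-x^*\|^2\le\frac{\alpha\sigma^2}{\mu_fn}+C\alpha^2 .
\]
\end{theorem}

\begin{proof}
Take $\alpha_1\le1$ satisfying \eqref{eq:step}; we shrink it below. Constants $C$ have the stated dependence and may change from line to line. ``Eventually'' means after a deterministic time, which may depend on $\alpha$ and on the instance. Since the noise is bounded, the state at any fixed time has a deterministic bound.

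\emph{Pathwise descent.} Let $U^k=V(x^k,y^k-\varepsilon^k)$. Let $(x^+,y^+)$ be the exact-gradient step from $(x^k,y^k)$, with dissipation $\cD^k$. Then $U^{k+1}=V(x^+,y^+-\varepsilon^k)$. The function $V$ is quadratic in $y$, with Hessian independent of $x$. Lemma~\ref{lem:descent} therefore gives
\[
U^{k+1}-U^k\le-\cD^k-\ip{\nabla_yV(x^+,y^+)-\nabla_yV(x^k,y^k)}{\varepsilon^k}.
\]
The difference of gradients equals $\alpha(1+\frac{8c\alpha}\theta)(\Delta-q)+\frac{8c\alpha}\theta(p^+-p)$. By \eqref{eq:coco}, its norm is at most $C\sqrt{\alpha\cD^k}$. Hence, for some constant $C_0>0$,
\[
U^{k+1}\le U^k-\tfrac12\cD^k+C_0\alpha .
\]
Call $k$ \emph{calm} if $\cD^k\le4C_0\alpha$. At any other time, $U^k\ge0$ falls by at least $C_0\alpha$. So, for any deterministic $B\ge0$,
\begin{equation}\label{eq:principle}
\text{if eventually $U^k\le B$ at calm times, then eventually $U^k\le B+C_0\alpha$ at all times.}
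\end{equation}
At a calm time, $\|p\|^2+G\le C\alpha$ and $D\le C$. For small $\alpha_1$, Lemma~\ref{lem:basic}(c) gives $\|x^k_\perp\|^2\le C\alpha$ and $\|y^k_\perp\|\le C$. Thus
\begin{equation}\label{eq:calm}
U^k\le C\alpha\big(1+\|\bar y^k\|^2\big)\qquad\text{at calm times.}
\end{equation}

\emph{First pass.} Lemma~\ref{lem:mean} gives $\|\bar y^k\|^2\le C/\alpha$ at calm times. By \eqref{eq:principle} and \eqref{eq:calm}, eventually $U^k\le C$, and so $\|x^k_\perp\|\le C$. By \eqref{eq:avg} and \eqref{eq:resid},
\begin{equation}\label{eq:meanrec}
\bar x^{k+1}=\bar x^k-\alpha\bar y^k,\qquad \bar y^k=\nabla f(\bar x^k)+\delta^k+\bar\varepsilon^k,\qquad\|\delta^k\|\le L\|x^k_\perp\|,
\end{equation}
where $\delta^k$ is a function of $x^k$. A gradient step on $f$ contracts by $1-\alpha\mu_f$. Hence eventually $\|\bar x^k-x^*\|\le C$ and $\|\bar y^k\|\le C$.

\emph{Second pass.} Now \eqref{eq:principle} and \eqref{eq:calm} give $U^k\le C\alpha$ eventually. Then $\|y^k\|\le C$ and, for small $\alpha_1$, $\|x^k_\perp\|\le\tau_x/\sqrt2$. Decision clipping has stopped, so $x_\perp^{k+1}=(W\otimes I)x^k_\perp-\alpha y^k_\perp$. It follows that eventually $\|x^k_\perp\|\le C\alpha$. From then on, \eqref{eq:meanrec} and Assumption~\ref{as:noise} give
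\begin{align*}
\E\|\bar x^{k+1}-x^*\|^2&\le\E\big[\big((1-\alpha\mu_f)\|\bar x^k-x^*\|+C\alpha^2\big)^2\big]+\frac{\alpha^2\sigma^2}n\\
&\le(1-\alpha\mu_f)\,\E\|\bar x^k-x^*\|^2+C\alpha^3+\frac{\alpha^2\sigma^2}n .
\end{align*}
Take the limit superior and add $\|x_\perp^k\|^2/n\le C\alpha^2$.
\end{proof}

\section{Non-Convergence below the Threshold (\texorpdfstring{$\rho<\rho_\star$}{rho < rho*})}\label{sec:below}

We now show that $\rho_\star$ cannot be lowered. For quadratic costs with Hessians $H_i$, set $\bH=\diag(H_1,\dots,H_n)$. The recursion \eqref{eq:alg} becomes
\begin{equation}\label{eq:quad}
x^{k+1}=x^k-\cL_{\tau_x}(x^k)-\alpha y^k,\qquad y^{k+1}=y^k-\cL_{\tau_y}(y^k)+\bH(x^{k+1}-x^k).
\end{equation}
We first build a solution of \eqref{eq:quad} that rotates forever. We then show that it is approached from a common initial point.

\subsection{Rotating Trajectories}

We will prescribe the trajectory and fit the Hessians afterwards. Let $m=(L+\mu)/2$. For $u,v\in\CC^2$, define
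\[
\Sigma(u,v)=2m\operatorname{Re}(v^*u)-\|u\|^2-L\mu\|v\|^2=\Big(\frac{L-\mu}2\Big)^2\|v\|^2-\|u-mv\|^2 .
\]

\begin{lemma}[Fitting a Hessian]\label{lem:fit}
If $\operatorname{Im}(v^*u)=0$ and $\Sigma(u,v)>0$, there is a Hermitian matrix $H$ with $\mu I\preceq H\preceq LI$ and $Hv=u$.
\end{lemma}

\begin{proof}
We have $v\neq0$ and $s\triangleq\|u-mv\|/\|v\|<(L-\mu)/2$. The vectors $sv$ and $u-mv$ have equal norms and a real inner product. So a Householder reflection $Q$, or $Q=I$ if they coincide, maps the first to the second. Take $H=mI+sQ$.
\end{proof}

The construction superposes two waves in orthogonal subspaces. The first is modeled on the equality case of Lemma~\ref{lem:curv}. It needs some edges that mix its trackers but not its decisions. The second wave is much slower and much wider, and it uses up the decision radius on exactly those edges. In return, the first wave uses up the tracker radius there, which keeps the second wave from decaying.

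\begin{proposition}[Two-wave solutions]\label{prop:waves}
Let $0<\mu<L$ and $0<\rho<\rho_\star$. There are a dimension $d$, a mixing matrix $W$ with $\Lambda\le\frac12$, and $\alpha_0>0$ with the following property. For all radii with ratio $\rho$, all $\alpha\in(0,\alpha_0]$, and all $R>0$, there are symmetric matrices $\mu I\preceq H_i\preceq LI$ and a bounded solution of \eqref{eq:quad} with $\|x^k_e\|\ge R$ for every edge $e$ and every $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} The condition $\rho<\rho_\star$ is equivalent to $m-\rho>\rho+\sqrt{L\mu}$. The minimum of $\rho^2/\chi^2+L\mu/(1-\chi^2)$ over $\chi\in(0,1)$ is $(\rho+\sqrt{L\mu})^2$. We can therefore choose $\chi\in(0,1)$, with $\arccos\chi$ a rational multiple of $\pi$, such that
\begin{equation}\label{eq:chi}
(m-\rho)^2>\frac{\rho^2}{\chi^2}+\frac{L\mu}{1-\chi^2}.
\end{equation}
Set
\[
\omega_1=\frac{\chi(m-\rho)}\rho,\qquad\omega_2=\frac{\chi\omega_1}{\sqrt2},\qquad r_2=\frac{\rho\omega_2}m<\omega_2 .
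\]
Choose $r_1\in(0,\chi)$ such that
\begin{equation}\label{eq:r1}
2m\rho\omega_1r_1-\rho^2(1+2\chi\omega_1+\omega_1^2)-\frac{L\mu r_1^2}{1-\chi^2}>0 .
\end{equation}
This is possible because at $r_1=\chi$ the left side equals $\chi^2(m-\rho)^2-\rho^2-L\mu\chi^2/(1-\chi^2)$, which is positive by \eqref{eq:chi}.

\emph{Step 2: the network.} Take unit vectors $a,b\in\R^2$ with $a^\top b=\chi$. A vector $\xi\in\CC^2$ is determined by $\xi_a=a^\top\xi$ and $\xi_b=b^\top\xi$. If $\xi_a=0$, then $\|\xi\|^2=|\xi_b|^2/(1-\chi^2)$. The reflections $Q_a=I-2aa^\top$ and $Q_b=I-2bb^\top$ generate a finite dihedral group.

Let $M\ge1$ be an integer, to be fixed in Step 5. Identify $\R^d$ with $(\CC^2)^{M+1}$, and number the slots $0,\dots,M$. For $1\le l\le M$, consider the following involutions, each acting as the identity on unlisted slots:
\[
\begin{array}{c|ccc}
\text{generator}&\text{slot }0&\text{slot }l&\text{weight}\\\hline
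s_0&Q_a&I&\varsigma\\
s_{1,l}&Q_b&Q_a&\varsigma\omega_1/M\\
s_{2,l}&I&Q_b&\varsigma\omega_2/M
\end{array}
\qquad\qquad\varsigma=\frac1{4(1+\omega_1+\omega_2)} .
\]
The agents are the elements $O$ of the finite orthogonal group that these generate. For each generator $s$, join $O$ to $Os$ with the listed weight, and set $W_{OO}=\frac34$. This is a mixing matrix with $\Lambda\le\frac12$.

For $\xi,\eta\in\CC^2$, let $[\xi,\eta]$ be the stacked vector in which agent $O$ holds $O(\xi,\eta,\dots,\eta)$. Its differences across the three kinds of edges have lengths $2|\xi_a|$, $2\ell$, and $2|\eta_b|$, where $\ell=(|\xi_b|^2+|\eta_a|^2)^{1/2}$. Write $\sgn z=z/|z|$. If all three lengths are at least $\tau$, summing over the generators gives
\begin{equation}\label{eq:reduce}
\cL_\tau\big([\xi,\eta]\big)=\varsigma\tau\big[N_1(\xi,\eta),\,N_2(\xi,\eta)/M\big],
\end{equation}
where
\[
N_1(\xi,\eta)=\sgn(\xi_a)\,a+\omega_1\frac{\xi_b}\ell\,b,\qquad
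N_2(\xi,\eta)=\omega_1\frac{\eta_a}\ell\,a+\omega_2\sgn(\eta_b)\,b .
\]
A common positive scaling of $(\xi,\eta)$ does not change $N_1$ or $N_2$. Multiplying $\xi$ and $\eta$ by two unit complex numbers multiplies $N_1$ and $N_2$ by the same two numbers.

Given Hermitian matrices $H^{(1)},H^{(2)}$ with spectra in $[\mu,L]$, assign to agent $O$ the Hessian
\[
H_O=O\diag\big(H^{(1)},H^{(2)},\dots,H^{(2)}\big)O^{-1}.
\]
As a real matrix, it is symmetric with spectrum in $[\mu,L]$. Moreover, $\bH[\xi,\eta]=[H^{(1)}\xi,H^{(2)}\eta]$.

\emph{Step 3: the trajectory.} For $\nu\in(0,1)$ and real $(\psi,\phi)$ near $(0,\pi/4)$, put
\[
\zeta_1=e^{\ii\nu},\qquad\zeta_2=e^{\ii\nu^2},\qquad z_1=-r_1+\ii\psi,\qquad z_2=-r_2e^{\ii\phi}.
\]
Define $\xi,\eta\in\CC^2$ by
\[
\xi_a=\nu^{-1/2},\qquad\xi_b=\frac{z_1}{\zeta_1-1},\qquad\eta_a=\nu^{-3/2},\qquad\eta_b=\frac{z_2}{\zeta_2-1}.
\]
Let $v_1=(\zeta_1-1)\xi$ and $v_2=(\zeta_2-1)\eta$. For $j=1,2$, let
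\[
w_j=v_j+N_j(\xi,\eta/M),\qquad u_j=-\rho N_j(w_1,w_2/M)-\frac{\zeta_j-1}\alpha w_j .
\]
Consider the bounded sequences
\begin{equation}\label{eq:ansatz}
x^k=\varsigma\tau_x\big[\zeta_1^k\xi,\ \zeta_2^k\eta/M\big],\qquad
y^k=-\frac{\varsigma\tau_x}\alpha\big[\zeta_1^kw_1,\ \zeta_2^kw_2/M\big].
\end{equation}
Suppose every edge is saturated in both channels, so that \eqref{eq:reduce} applies. Then
\begin{align*}
x^{k+1}-x^k&=\varsigma\tau_x\big[\zeta_1^kv_1,\ \zeta_2^kv_2/M\big]=-\cL_{\tau_x}(x^k)-\alpha y^k,\\
y^{k+1}-y^k+\cL_{\tau_y}(y^k)&=\varsigma\tau_x\big[\zeta_1^ku_1,\ \zeta_2^ku_2/M\big].
\end{align*}
Thus \eqref{eq:ansatz} solves \eqref{eq:quad} if $H^{(j)}v_j=u_j$ for $j=1,2$. By Lemma~\ref{lem:fit}, it remains to arrange saturation together with
\begin{equation}\label{eq:goal}
\Sigma(u_j,v_j)>0,\qquad\operatorname{Im}(v_j^*u_j)=0\qquad(j=1,2).
\end{equation}

\emph{Step 4: the limiting configuration.} Fix $M$ and $\alpha$, and let $\nu\to0$. Then $(v_j)_a\to0$, while $(v_j)_b=z_j$. Also $|\xi_b|/|\eta_a|\to0$ and $\sgn\eta_b\to\ii e^{\ii\phi}$. Hence
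\[
N_1(\xi,\eta/M)\to a,\qquad N_2(\xi,\eta/M)\to\omega_1a+\ii\omega_2e^{\ii\phi}b .
\]
So $w_1$ and $w_2$ have limits that depend on neither $M$ nor $\alpha$. In the limit,
\begin{equation}\label{eq:wlim}
(w_1)_a=1,\qquad(w_1)_b=z_1+\chi,\qquad(w_2)_b=e^{\ii\phi}\beta(\phi),
\end{equation}
where $\beta(\phi)=\chi\omega_1e^{-\ii\phi}-r_2+\ii\omega_2$. At $(\psi,\phi)=(0,\pi/4)$, we have $z_1+\chi=\chi-r_1>0$ and $\beta=\omega_2-r_2>0$. Near this point, therefore, the $u_j$ converge as well, to limits independent of $\alpha$. Letting $M\to\infty$ afterwards gives
\[
u_1=-\rho\big(a+\omega_1\sgn(z_1+\chi)\,b\big),\qquad u_2=-\rho\omega_2e^{\ii\phi}\sgn\big(\beta(\phi)\big)\,b .
\]
Both passages to the limit are uniform in $(\psi,\phi)$ near $(0,\pi/4)$. In the iterated limit,
\[
v_1^*u_1=-\rho\omega_1\overline{z_1}\sgn(z_1+\chi),\qquad v_2^*u_2=\rho\omega_2r_2\sgn\beta(\phi),
\]
and so
\begin{equation}\label{eq:im}
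\operatorname{Im}(v_1^*u_1)=\frac{\rho\omega_1\chi}{|z_1+\chi|}\,\psi,\qquad
\operatorname{Im}(v_2^*u_2)=\frac{\rho\omega_1\omega_2\chi r_2}{|\beta(\phi)|}\Big(\sin\frac\pi4-\sin\phi\Big).
\end{equation}
At $(0,\pi/4)$, the value $\Sigma(u_1,v_1)$ is the left side of \eqref{eq:r1}, and
\[
\Sigma(u_2,v_2)=r_2^2\Big(m^2-\frac{L\mu}{1-\chi^2}\Big).
\]
Both are positive, the second by \eqref{eq:chi}.

\emph{Step 5: exact solutions.} Choose a small closed rectangle $\mathcal B$ centered at $(0,\pi/4)$, and $\kappa>0$, such that on $\mathcal B$ both limiting values of $\Sigma$ are positive and the three numbers in \eqref{eq:wlim} have modulus at least $2\kappa$. By \eqref{eq:im}, the first imaginary part has strictly opposite signs on the two sides of $\mathcal B$ where $\psi$ is extreme. The second has strictly opposite signs on the other two sides.

Fix $M$ so large that these strict inequalities already hold for the limits as $\nu\to0$. This fixes $d$ and $W$, independently of $\alpha$ and of the scale of the radii. Put $\alpha_0=2\varsigma\kappa/(M\rho)$.

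Now let $\alpha\le\alpha_0$, the radii, and $R$ be given. For sufficiently small $\nu>0$, the following hold throughout $\mathcal B$:
\begin{itemize}
\item the strict inequalities above persist;
\item all edge differences of $x^k$ have length at least $\max\{R,\tau_x\}$, since $|\xi_a|,|\eta_a|,|\eta_b|\to\infty$;
\item all edge differences of $y^k$ have length at least $2\varsigma\tau_x\kappa/(M\alpha)\ge\tau_y$.
\end{itemize}
The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map from a rectangle to $\R^2$ has a zero if its $j$th component has opposite signs on the $j$th pair of opposite sides, for $j=1,2$. It yields a point of $\mathcal B$ where both imaginary parts vanish. At that point \eqref{eq:goal} holds.
\end{proof}

\subsection{Reaching the Trajectory from a Common Initial Point}

\begin{lemma}[Common initialization]\label{lem:start}
Let $0\prec\mu I\preceq H_i\preceq LI$, $\Lambda\le\frac12$, and $\alpha\le\frac1{2L}$. Suppose $(\hat x^k,\hat y^k)$ solves \eqref{eq:quad} and
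\[
\|\hat x^k_e\|\ge R\ge\frac{8L\tau_x}{\alpha^2\mu^3}\qquad\text{for all }e,k .
\]
Then there are vectors $b_i$ such that \eqref{eq:alg}, applied to $f_i(z)=\frac12z^\top H_iz+b_i^\top z$ with $x^0=0$, satisfies $x^k-\hat x^k\to0$.
\end{lemma}

\begin{proof}
The map $T(y)=y-\cL_{\tau_y}(y)-\alpha\bH y$ is a unit gradient step on a $1$-smooth, $\alpha\mu$-strongly convex function. It is therefore $(1-\alpha\mu)$-Lipschitz.

If $\|z\|\ge R$, then $\|\clip_\tau(z+\delta)-\clip_\tau(z)\|\le4\tau\|\delta\|/R$ for all $\delta$. Indeed, for $\|\delta\|\ge R/2$, use the bound $2\tau$. Otherwise, the segment from $z$ to $z+\delta$ stays outside the ball of radius $R/2$, where the local Lipschitz constant of $\clip_\tau$ is at most $2\tau/R$. Lemma~\ref{lem:basic}(b) and \eqref{eq:parts} then give, for all stacked vectors $\delta$,
\begin{equation}\label{eq:flat}
\|\cL_{\tau_x}(\hat x^k+\delta)-\cL_{\tau_x}(\hat x^k)\|\le2\tau_x\|\delta\|/R .
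\end{equation}

Let $r=1-\alpha\mu/2$. For $B>0$, let $\mathcal K$ be the set of sequences $(u^k)_{k\ge0}$ with $\|u^k\|\le Br^k$. It is convex, and compact in the product topology. For $u\in\mathcal K$, define
\[
s^k=\sum_{l\ge k}\big(\cL_{\tau_y}(\hat y^l+u^l)-\cL_{\tau_y}(\hat y^l)\big),\qquad\delta^k=\bH^{-1}(u^k-s^k).
\]
Then $\|s^k\|\le Br^k/(\alpha\mu)$ and $\|\delta^k\|\le2Br^k/(\alpha\mu^2)$. Define a new sequence by $\tilde u^0=s^0-\bH\hat x^0$ and
\[
\tilde u^{k+1}=T(\hat y^k+u^k)-T(\hat y^k)-\bH\big(\cL_{\tau_x}(\hat x^k+\delta^k)-\cL_{\tau_x}(\hat x^k)\big).
\]
By \eqref{eq:flat} and the condition on $R$,
\[
\|\tilde u^{k+1}\|\le\Big(1-\alpha\mu+\frac{4L\tau_x}{R\alpha\mu^2}\Big)Br^k\le Br^{k+1}.
\]
Since $\|\cL_{\tau_y}(\cdot)\|\le\sqrt n\,\tau_y$, we also have $\|s^0\|\le\sum_l\min\{Br^l,2\sqrt n\,\tau_y\}=o(B)$ as $B\to\infty$. Thus $\|\tilde u^0\|\le B$ for large $B$, and $u\mapsto\tilde u$ maps $\mathcal K$ into itself. The map is continuous by dominated convergence. By Tychonoff's theorem \cite{tychonoff}, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. Let $u$ be one.

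Set $x^k=\hat x^k+\delta^k$ and $y^k=\hat y^k+u^k$. The equation for $u^0$ gives $x^0=0$. The equation for $u^{k+1}$ and the definition of $\delta^k$ give, respectively,
\[
y^{k+1}=T(y^k)-\bH\cL_{\tau_x}(x^k),\qquad \bH(x^{k+1}-x^k)=y^{k+1}-y^k+\cL_{\tau_y}(y^k),
\]
because $(\hat x,\hat y)$ satisfies the same two identities. As $\bH$ is invertible, these identities are equivalent to \eqref{eq:quad}. Taking $b_i=y_i^0$ makes $y^0=\nabla F(x^0)$, and $\delta^k\to0$.
\end{proof}

\subsection{Main Result: Sharpness of the Threshold}

\begin{theorem}[Non-convergence below the threshold]\label{thm:below}
Let $0\le\mu<L$ and $0<\rho<\rho_\star$. There are a dimension $d$, a mixing matrix $W\succeq\frac12I$, and $\alpha_0>0$ with the following property. For all radii with $\tau_y/\tau_x=\rho$, all $\alpha\in(0,\alpha_0]$, and all $R>0$, there are strongly convex quadratic costs satisfying Assumption~\ref{as:cost} for which the iterates of \eqref{eq:alg} from $x^0=0$ are bounded and
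\[
\liminf_{k\to\infty}\ \min_e\|x^k_e\|\ge R .
\]
\end{theorem}

\begin{proof}
If $\mu=0$, replace it by a positive value so small that $\rho<\rho_\star$ still holds. Take $d$, $W$, and $\alpha_0$ from Proposition~\ref{prop:waves}, and reduce $\alpha_0$ to at most $1/(2L)$. Apply that proposition with $\max\{R,8L\tau_x/(\alpha^2\mu^3)\}$ in place of $R$. Then apply Lemma~\ref{lem:start}.
\end{proof}

\begin{remark}[Order of the quantifiers]
The network is fixed before the step size. The costs are chosen after the step size and the radii, within the fixed class given by $(\mu,L)$. There is no conflict with the non-clipping results of \cite{gtpd}, where the radius is chosen after the costs and the initial point.
\end{remark}

\subsection{Divergence on Three Agents}

The large networks above serve to attain the exact constant. Failure itself needs very little.

\begin{proposition}[Unbounded disagreement]\label{prop:three}
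Consider the path with center $0$, leaves $1$ and $2$, and weights $W_{01}=\frac1{44}$, $W_{02}=\frac{10}{44}$. For every $\rho>0$, there are positive definite $2\times2$ matrices $H_0,H_1,H_2$ with the following property. For all radii with ratio $\rho$ and all sufficiently small $\alpha$, some quadratic costs with these Hessians give $\|x^k_\perp\|=\Theta(k)$ from $x^0=0$.
\end{proposition}

\begin{proof}
For a stacked vector $z$, define $N(z)$ by
\[
N(z)_1=\frac{z_1-z_0}{\|z_1-z_0\|},\qquad N(z)_2=10\,\frac{z_2-z_0}{\|z_2-z_0\|},\qquad N(z)_0=-N(z)_1-N(z)_2 .
\]
When both edges are saturated, $\cL_\tau(z)=\frac\tau{44}N(z)$. Let $a=(-\frac45,\frac35)$ and $b=(1,0)$. Take $v$ with $v_1-v_0=3a$ and $v_2-v_0=b/10$, and set $w=v+N(v)$ and $q=N(w)$. Then $w_1-w_0=(6,3)$ and $w_2-w_0=(19.3,\,0.6)$. So $q_1$ and $q_2$ are linearly independent, and
\[
\sum_i\ip{v_i}{q_i}=3\ip a{q_1}+\tfrac1{10}\ip b{q_2}\le-\frac3{\sqrt5}+1<0 .
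\]
A common translation of the $v_i$ changes neither $q$ nor this sum. By linear independence, we can choose it so that the three numbers $\ip{v_i}{q_i}$ are equal, and hence negative. Then
\[
H_i=\rho\Big(\frac{q_iq_i^\top}{|\ip{v_i}{q_i}|}+I-\frac{v_iv_i^\top}{\|v_i\|^2}\Big)
\]
is positive definite, and $H_iv_i=-\rho q_i$. For small $\alpha$ and large $k_0$, the sequences $\hat x^k=\frac{\tau_x}{44}(k+k_0)v$ and $\hat y^k=-\frac{\tau_x}{44\alpha}w$ saturate both edges and solve \eqref{eq:quad}. Increase $k_0$ until Lemma~\ref{lem:start} applies.
\end{proof}

\section{The Radius Selection Tradeoff}\label{sec:tradeoff}

Call a ratio $\rho$ \emph{safe} for $(\mu,L)$ if every mixing matrix admits $\bar\alpha>0$ such that \eqref{eq:alg} converges to $x^*$ for all $\alpha\in(0,\bar\alpha]$, all radii with that ratio, all costs satisfying Assumption~\ref{as:cost}, and all initial points. Theorems~\ref{thm:above} and~\ref{thm:below} combine as follows.

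\begin{corollary}[Safe ratios]
Every $\rho>\rho_\star$ is safe, and no $\rho<\rho_\star$ is safe. In particular, the single-radius rule $\tau_x=\tau_y$ is safe if $\sqrt L-\sqrt\mu<2$ and is not safe if $\sqrt L-\sqrt\mu>2$.
\end{corollary}

The last condition depends on the units of the objective. Multiplying all costs by a constant and dividing $\alpha$ by the same constant leaves the decisions of unclipped gradient tracking unchanged. Yet it can move the single-radius method across the threshold. The choice $\tau_y=L\tau_x$ respects this scaling and is always safe.

Byzantine neighbors of total mixing weight $\delta$ can perturb an agent's two updates by at most $\delta\tau_x$ and $\delta\tau_y$ per iteration \cite{gtpd}. Theorem~\ref{thm:above} shows that both bounds can be made arbitrarily small without losing attack-free convergence, provided they are reduced together. The price is a longer transient, bounded through $V^0/\cD_0$. Reducing $\tau_y$ alone is appealing, since tracker perturbations accumulate over time. Theorem~\ref{thm:below} marks how far that can go.

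\begin{remark}[Local convexity cannot be dropped]
The unclipped analysis of \cite{gtpd} allows nonconvex local costs. With fixed radii, no ratio is safe for that class. Take two agents with $f_1(z)=-z^2/2$ and $f_2(z)=3z^2/2$. The quantity $y_1^k-f_1'(x_1^k)$ starts at zero and changes by at most $\tau_y$ per step. Hence $x_1^{k+1}\ge(1+\alpha)x_1^k-\tau_x-\alpha k\tau_y$, which gives
\[
x_1^k\ge(1+\alpha)^k\Big(x_1^0-\frac{\tau_x+\tau_y}\alpha\Big).
\]
The iterates diverge from every sufficiently large common initial point.
\end{remark}

\section{Discussion and Conclusion}\label{sec:conclusion}

Self-centered projection preserves averages and double stochasticity, but these properties do not make gradient tracking converge. The tracker channel must also dissipate the energy that the decision channel passes to it through the curvature of the costs. On every fixed network, it does so for small step sizes once $\tau_y/\tau_x>\frac14(\sqrt L-\sqrt\mu)^2$. For every smaller ratio, there is a network on which the defense alone keeps honest agents from agreeing.

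\medskip\noindent\textbf{Limitations and future directions.}
We do not settle the boundary case $\rho=\rho_\star$. The threshold is a worst case over networks and dimensions, and a particular network may tolerate a smaller ratio. We do not claim that the non-convergent trajectories attract an open set of initial conditions. Theorem~\ref{thm:noise} assumes bounded noise, which is stronger than the bounded variance assumed in \cite{gtpd}. Finally, our convergence results concern a fixed honest graph after the adversaries are isolated. Random dropout of honest edges changes the potential $\Phi_{\tau_x}$ at every step, and the leaky tracker of \cite{gtpd} adds a term that \eqref{eq:V} does not control. Finding the safe ratios in those two settings remains open.

\end{document}
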